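# Almost Log-Convexity in the Horizon for Linear Growth Models with Durable and Separately Managed Capital

Claude

*Autonomous unpublished manuscript*

*We consider growth models with $d$ state variables and a time-invariant linear technology, in which each kind of capital is managed separately and survives in part from one year to the next. The optimal value for the horizon $N$, divided by $N^{\kappa}$, is shown to be log-convex in $N$. For positive final prices, $\kappa$ depends only on $d$ and on the ratio of the survival rate to a bound on the one-year return, and its order $d^2$ is best possible. When that ratio is fixed, the first-year decision, repeated indefinitely, attains the maximal growth factor up to a relative error $O(d\ln d/N)$. In continuous time the ratio disappears. In particular, $(\ln p)''\geqslant-81d^2/t^2$ for every non-zero transition probability $p(t)$ of a time-homogeneous Markov chain with $d$ states.*

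## 1. INTRODUCTION

Grindea and Samuel [4] studied a one-sector model, MUBELIN, with linear production and utility $C^{1-\alpha}K^{\alpha}$. They put capital into the utility in order to avoid an arbitrary final constraint without harming the economy after the last year of the plan. The horizon $N$, however, remains arbitrary. What does the solution for $N$ years guarantee about longer periods?

With one sector, the adjoint variable is a number whose evolution can be followed explicitly. With several sectors it is a vector. It may oscillate, and its transient may be arbitrarily long. We show that it nevertheless obeys a one-sided law which is almost independent of the coefficients.

We assume that the technology is linear, non-negative and constant in time, and that the decisions for the $d$ state variables are taken separately. At least a fraction $\sigma>0$ of each stock survives a year. The final prices are positive, and at these prices no stock can multiply its value by more than $G$ in a year. Put $\theta=\sigma/G$, let $V_N$ be the optimal value, and let $g_N=V_{N+1}/V_N$. We prove the following.

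1) The sequence $V_N/N^{\kappa}$ is log-convex for $\kappa=81d^2/\theta^4$ (Theorem 3.1).

2) No extension of the horizon can lower $g_N$ by more than
$$w_N=\frac{240\,G\,d\ln(10d)}{\theta N}$$
(Theorem 3.2).

3) The first-year decision of the plan for $N+1$ years, repeated indefinitely, has a growth factor within $w_N$ of the largest possible one (Theorem 4.1).

No irreducibility, symmetry or spectral gap is required. The order in $d$ and $N$ is exact in 1), and exact up to the logarithm in 2) and 3). In continuous time, 1) and 2) need no assumption on survival or returns (Theorem 4.2).

The adjoint equation of these models goes back to Bellman [1]. For finite decision sets, Rothblum and Whittle [8] proved that one decision, repeated, attains the best asymptotic order of growth; see also Zijm [12]. Those results concern a fixed economy as $N\to\infty$. The damped iteration of Gaubert and Stott [3] has an error estimate of order $N^{-1/2}$, which involves the distance to an eigenvector.

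Among estimates depending only on the number of states, the closest is Yao's theorem [10], conjectured by O'Cinneide [7]: for a phase-type density $f$ of order $d$, the function $f(t)/t^{d-1}$ is non-increasing. It concerns systems without control, and compares $f'/f$ with the dominant eigenvalue more sharply than we do. Applied twice, it gives a second-order bound like ours at times when $f'/f$ is within $O(d/t)$ of that eigenvalue. Related bounds for hitting probabilities are in [6] and [11]. Sağlam [9] proved a dimension-free near log-convexity, of a different form, for symmetric matrices. Our second-order inequality holds at all times and under control, and appears to be new even for a single matrix.

The statement is in the spirit of the Li–Yau inequality [5]. The proof borrows an idea from the eigenvalue bound of Dmitriev and Dynkin [2]: a convex polygon with few vertices cannot slide inside itself without shrinking.

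## 2. THE CONTROL SYSTEM AND THE MULTI-SECTOR MODEL

### 2.1. The control system

Let $d\geqslant2$. States are non-negative row vectors, prices are column vectors, and inequalities between vectors or matrices are entrywise. The state equation and the performance are
$$x_{t+1}=x_tA_t\quad(t=0,\dots,N-1),\qquad \max\ x_N\psi_0 .$$
We make the following assumptions.

a) Row $i$ of $A_t$ is chosen, independently of the other rows, from a fixed non-empty compact set $\mathcal A_i\subset R^d_+$. The resulting matrices are called *admissible*.

b) The diagonal entries of every admissible matrix are at least $\sigma>0$.

Define $T$ by $(T\psi)(i)=\max_{a\in\mathcal A_i}a\psi$, and the adjoint variables by $\psi_{n+1}=T\psi_n$. By a), one admissible matrix attains all $d$ maxima. Backward induction therefore gives $V_N=x_0\psi_N$.

c) $\psi_0$ is strictly positive and $\psi_1\leqslant G\psi_0$.

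Since $T$ is monotone and homogeneous, b) and c) give $\sigma\psi_n\leqslant\psi_{n+1}\leqslant G\psi_n$ for every $n$. We write $\rho(A)$ for the spectral radius, and $\Lambda$ for its maximum over the admissible matrices.

### 2.2. The model

Sector $i=1,\dots,d-1$ has capital $K^i$ and output $\beta_iK^i$. It invests a share $u^{ij}\geqslant0$ of this output in sector $j$. Its vector of shares has sum at most 1 and ranges over a compact set. Thus
$$K^j_{t+1}=(1-\mu_j)K^j_t+\sum_iu_t^{ij}\beta_iK^i_t,\qquad C^i_t=\Big(1-\sum_ju^{ij}_t\Big)\beta_iK^i_t,$$
where $0\leqslant\mu_j<1$. The performance is $\sum_t\sum_i\mathcal U_i(C^i_t,K^i_t)$, plus the value of final capital at non-negative prices. Each $\mathcal U_i$ is continuous, non-negative and homogeneous of the first degree.

Take accumulated utility as the $d$-th state variable, with final price 1. Then a) and b) hold with $\sigma=\min_j(1-\mu_j)$.

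*REMARK*

MUBELIN is the case $d=2$ with zero final price of capital. The variable $\tilde\psi_n$ of [4] is the first coordinate of our $\psi_{N-1-n}$. Here $\psi_1$ is positive, and c) holds with $G=2-\mu+\beta\delta$ if the sequence is started from $\psi_1$. Arbitrary non-negative final prices are treated in Proposition 4.2.

## 3. THE FUNDAMENTAL INEQUALITIES

### 3.1. Regular sequences

*Definition 1*

A sequence $\chi_0,\chi_1,\dots$ of strictly positive vectors, of common dimension at most $d$, is *regular* if for every $n$ we have $\sigma\chi_n\leqslant\chi_{n+1}\leqslant G\chi_n$, and there is a matrix $A\geqslant\sigma I$, depending on $n$, such that
$$A\chi_n\leqslant\chi_{n+1},\qquad A\chi_{n+1}=\chi_{n+2},\qquad A\chi_{n+2}\leqslant\chi_{n+3}.\tag{1}$$

**Proposition 3.1**

Under a), b), c), the sequence $(\psi_n)$ is regular. If $B$ is admissible and $B\psi_N=\psi_{N+1}$, then so is the sequence
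$$\psi_0,\ \dots,\ \psi_N,\ B\psi_N,\ B^2\psi_N,\ \dots$$

*Proof*

For the first sequence, take an admissible $A$ with $A\psi_{n+1}=T\psi_{n+1}$. For the second, take the same matrix if $n\leqslant N-2$, and take $B$ if $n\geqslant N-1$. The inequalities $\sigma\psi_N\leqslant B\psi_N\leqslant G\psi_N$ are preserved under multiplication by $B$. ∎

For the rest of this section we fix a regular sequence and a row vector $x\geqslant0$, $x\neq0$. We put
$$v_n=x\chi_n,\qquad g_n=\frac{v_{n+1}}{v_n},\qquad g_{n,i}=\frac{\chi_{n+1}(i)}{\chi_n(i)}.$$

### 3.2. The associated parabolas

In this subsection, and in the proofs of Theorems 3.1 and 3.2, we replace $\chi_n$ by $G^{-n}\chi_n$. Thus $G=1$, $\sigma=\theta$, and all the ratios lie in $[\theta,1]$.

Consider the parabola
$$p_n(c)=g_n(g_n-g_{n+1})-(c-g_n)^2 .$$
Its height measures the fall of the ratio. For all real $c$ and $y$,
$$v_{n+2}-2c\,v_{n+1}+(c^2+y)v_n=v_n\,[\,y-p_n(c)\,].\tag{2}$$
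When $x$ is the $i$-th unit vector, we denote the parabola by $p_{n,i}$ and its height by
$$D_{n,i}=g_{n,i}(g_{n,i}-g_{n+1,i}).$$

**Proposition 3.2**

Suppose that $y\geqslant-c^2$ and that $y\geqslant p_{n,i}(c)$ for all $i$. Then, for all $i$,
$$y-p_{n+1,i}(c)\geqslant\theta\,[\,y-p_{n,i}(c)\,].\tag{3}$$
Moreover, $p_m(c)\leqslant y$ for every $m\geqslant n$ and every $x$.

*Proof*

Let $P_m=\chi_{m+2}-2c\chi_{m+1}+(c^2+y)\chi_m$. By (2), $P_n\geqslant0$. The two outer coefficients are non-negative, so (1) gives
$$P_{n+1}\geqslant AP_n\geqslant\theta P_n.$$
Using (2) and $\chi_{n+1}\leqslant\chi_n$, we obtain (3). By induction $P_m\geqslant0$ for all $m\geqslant n$. Hence $xP_m\geqslant0$, which is the last assertion. ∎

Define
$$f_n=\max(0,\max_ip_{n,i}),\qquad \Omega_n=\{c:f_n(c)>0\},\qquad D_n=\max_c f_n(c).$$
Proposition 3.2 gives $f_{n+1}\leqslant f_n$. Since $p_{n,i}(c)<c(2g_{n,i}-c)$, we have $\Omega_n\subset(0,2)$, and $f_n(c)\leqslant c(2-c)$ on that interval.

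We next estimate the decrease of $f_n$. Put $X=(f_n-f_{n+1})/\theta$. Split $\Omega_{n+1}$ into at most $d$ measurable sets $I_i$ such that $f_{n+1}=p_{n+1,i}$ on $I_i$, and let $\ell_i$ be the measure of $I_i$.

On $I_i$, inequality (3) with $y=f_n(c)$ shows that $0\leqslant f_n-p_{n,i}\leqslant X$. Also $0\leqslant f_n-p_{n+1,i}=\theta X\leqslant X$. Therefore, on $I_i$,
$$f_n(c)+(c-g_{n,i})^2\leqslant X(c)+D_{n,i},\tag{4}$$
$$|p_{n,i}(c)-p_{n+1,i}(c)|\leqslant X(c).\tag{5}$$

The difference in (5) is affine in $c$. Its slope is $2(g_{n,i}-g_{n+1,i})$, of absolute value at least $2|D_{n,i}|$. So a high parabola must move sideways, and by (5) this motion lowers the envelope.

### 3.3. The fall of the ratio in one year

Let $\Delta_n(c)$ be the distance from $c$ to the set consisting of 0 and the numbers $g_{n,i}$. Put
$$E_n=\frac{9dG}{\theta(n+1)} .$$

**Theorem 3.1**

For every regular sequence and all $m\geqslant n\geqslant0$,
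$$g_m(g_{m+1}-g_m)\geqslant\Delta_n(g_m)^2-E_n^2.\tag{6}$$
In particular, $(v_n/n^{\kappa})_{n\geqslant1}$ is log-convex for $\kappa=81d^2/\theta^4$. Under a), b), c) this applies to $v_n=V_n$, for every non-zero initial state.

*Proof*

Let $\Phi_n=\int f_n$ and $Y=\int X=(\Phi_n-\Phi_{n+1})/\theta$.

The absolute value of an affine function of slope $k$ has integral at least $|k|\ell^2/4$ over any set of measure $\ell$. Thus (5) gives
$$Y\geqslant\frac12\sum_i|D_{n,i}|\,\ell_i^2 .$$
Outside $\Omega_{n+1}$ we have $f_n=\theta X\leqslant X$. Inside it we use (4). By the Cauchy–Schwarz inequality,
$$\Phi_n\leqslant Y+\sum_iD_{n,i}^+\,\ell_i\leqslant Y+\sqrt{2dD_nY}.$$
It follows that $\Phi_n^2\leqslant2Y(\Phi_n+dD_n)$. This is obvious if $Y\geqslant\Phi_n$, and otherwise follows by squaring the bound for $\Phi_n-Y$. Since $\Phi_n\leqslant2D_n\leqslant dD_n$, we get
$$\Phi_n^2\leqslant4dD_nY.\tag{7}$$

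Write $\Phi_n=\frac43s_n^3$. The positive part of the highest parabola has area $\frac43D_n^{3/2}$, so $D_n\leqslant s_n^2$. If $s_n>0$, then (7) gives
$$3s_n^2(s_n-s_{n+1})\geqslant s_n^3-s_{n+1}^3\geqslant\frac{\theta s_n^4}{3d}.$$
Hence, as long as $s_{n+1}>0$,
$$\frac1{s_{n+1}}-\frac1{s_n}\geqslant\frac{\theta}{9d}.$$
Moreover $s_0\leqslant1$, because $\Phi_0\leqslant\int_0^2c(2-c)\,dc=\frac43$. We conclude that
$$D_n\leqslant s_n^2\leqslant E_n^2.\tag{8}$$

By (8), the number $y=E_n^2-\Delta_n(c)^2$ satisfies the hypotheses of Proposition 3.2 for every $c$. Taking $c=g_m$ gives (6).

Finally, (6) implies
$$\ln\frac{g_{n-1}}{g_n}\leqslant\frac{g_{n-1}(g_{n-1}-g_n)}{g_{n-1}g_n}\leqslant\frac{\kappa}{n^2}.$$
So the second difference of $\ln v_n$ at $n$ is at least $-\kappa/n^2$. For $n\geqslant2$, that of $-\kappa\ln n$ is $-\kappa\ln(1-n^{-2})\geqslant\kappa/n^2$. Their sum is non-negative. ∎

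### 3.4. The total fall of the ratio

Summing (6) bounds the total fall by a multiple of $d^2/n$. A second potential removes almost a whole factor $d$.

**Theorem 3.2**

For every regular sequence and every $n\geqslant1$ there is a union $\Omega_n$ of at most $d$ intervals, independent of $x$ and of total length at most $w_n$, such that
$$n\leqslant m<m',\quad g_{m'}<g_m\quad\Longrightarrow\quad[g_{m'},g_m]\subset\Omega_n.\tag{9}$$
Consequently $g_m\geqslant g_n-w_n$ for all $m\geqslant n$, and the sequence $(g_m)$ converges.

*Proof*

We use the set $\Omega_n$ of 3.2. Suppose $k\geqslant n$ and $g_{k+1}<g_k$. For $c\in[g_{k+1},g_k]$ we have $(c-g_k)^2<g_k(g_k-g_{k+1})$, so $0<p_k(c)\leqslant f_n(c)$. These intervals, for $m\leqslant k<m'$, cover $[g_{m'},g_m]$. This proves (9).

Let $\omega_n$ be the measure of $\Omega_n$, which is non-increasing in $n$. Fix $\varepsilon>0$ and put
$$\Psi_k=\int\ln(1+f_k/\varepsilon^2).$$
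With the notation $X$, $I_i$, $\ell_i$ taken at step $k$,
$$\Psi_k-\Psi_{k+1}\geqslant\int\frac{\theta X}{f_k+\varepsilon^2}.$$

Consider an index $i$ with $\ell_i\geqslant8\varepsilon$. By (5), $X\geqslant|D_{k,i}|\ell_i/4$ on $I_i$, except on a set of measure at most $\ell_i/4$. Likewise $|c-g_{k,i}|\geqslant\ell_i/8\geqslant\varepsilon$, except on a set of measure at most $\ell_i/4$. On the rest of $I_i$, inequality (4) and $\ell_i\leqslant2$ give
$$f_k+\varepsilon^2\leqslant X+|D_{k,i}|\leqslant X\Big(1+\frac4{\ell_i}\Big)\leqslant\frac{6X}{\ell_i}.$$
So $I_i$ contributes at least $\theta\ell_i^2/12$ to the integral. The remaining sets $I_i$ have total measure at most $8d\varepsilon$. By the Cauchy–Schwarz inequality,
$$\Psi_k-\Psi_{k+1}\geqslant\frac{\theta}{12d}\,\big[(\omega_{k+1}-8d\varepsilon)^+\big]^2.$$

Take $\varepsilon=1/(\theta n)$ and $L=\ln(1+81d^2)>5$. By (8), $\Psi_n\leqslant L\omega_n$. Summing over $n\leqslant k<2n$, we obtain
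$$\omega_{2n}\leqslant\frac{8d}{\theta n}+\sqrt{\frac{12dL\,\omega_n}{\theta n}} .$$
For $\xi_n=\theta n\omega_n/d$ this reads $\xi_{2n}\leqslant16+\sqrt{48L\xi_n}$. Since $\xi_1\leqslant1$, induction gives $\xi_n\leqslant60L$ whenever $n$ is a power of 2. By monotonicity, for every $n\geqslant1$,
$$\omega_n\leqslant\frac{120\,dL}{\theta n}\leqslant w_n.$$

Thus $\liminf_m g_m\geqslant g_n-w_n$ for every $n$, which proves convergence. ∎

## 4. QUALITATIVE PROPERTIES OF THE MODEL

### 4.1. The economy beyond the horizon

**Theorem 4.1**

Assume a), b), c). Let $N\geqslant1$, and let $B$ be an admissible matrix with $B\psi_N=\psi_{N+1}$. Put $\bar g_N=\max_i\psi_{N+1}(i)/\psi_N(i)$. Then
$$\bar g_N-w_N\leqslant\rho(B)\leqslant\Lambda\leqslant\bar g_N.\tag{10}$$
Moreover, for every non-zero initial state, the trajectory $x_t=x_0B^t$ satisfies
$$\frac{x_{t+1}\psi_N}{x_t\psi_N}\geqslant\frac{V_{N+1}}{V_N}-w_N\qquad\text{for all }t\geqslant0.\tag{11}$$

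*Proof*

Apply Theorem 3.2 to the second sequence of Proposition 3.1. For that sequence $v_{N+t}=x_t\psi_N$, and (11) follows.

Now let $x_0$ be a unit vector at which $\bar g_N$ is attained. If $\bar g_N>w_N$, then (11) gives
$$x_0B^t\psi_N\geqslant(\bar g_N-w_N)^t\,x_0\psi_N,$$
whence $\rho(B)\geqslant\bar g_N-w_N$. Otherwise this inequality is trivial.

Every admissible $A$ satisfies $A\psi_N\leqslant\bar g_N\psi_N$, with $\psi_N$ strictly positive. Hence $\rho(A)\leqslant\bar g_N$. ∎

*REMARK*

The matrix $B$ is an optimal first-year decision for the horizon $N+1$, whatever the initial state. By (11), the growth which it produces in the first year, at the plan's own prices, is maintained in every later year up to $w_N$.

In the model of 2.2, $\rho(B)$ is the larger of 1 and the growth factor of total capital from a strictly positive stock. So, if $\Lambda-w_N>1$, capital grows almost as fast as the technology allows, with no final constraint.

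**Proposition 4.1**

Assume a), b), c), and let $2E_n\leqslant\eta\leqslant\sigma$. For all but at most $12dG/\eta$ horizons $m\geqslant n$, the ratio $g_m=V_{m+1}/V_m$ lies within $\eta$ of one of the $d$ numbers $g_{n,i}$. A level at distance at least $\eta$ from all these numbers is never crossed downwards at horizons $m\geqslant n$.

*Proof*

Normalize $G=1$. By (8), each point of $\Omega_n$ is within $E_n$ of some $g_{n,i}$. The second assertion therefore follows from (9).

Call $m\geqslant n$ exceptional if $|g_m-g_{n,i}|\geqslant\eta$ for all $i$. Since $g_m\geqslant\sigma$, we then have $\Delta_n(g_m)\geqslant\eta$. If $m<m'$ are both exceptional, (9) and (6) give
$$g_{m'}\geqslant g_{m+1}\geqslant g_m+\tfrac34\Delta_n(g_m)^2.$$
For $r=2^k\eta\leqslant1$, the set of $c>0$ with $r\leqslant\Delta_n(c)<2r$ is covered by $2d+1$ intervals of length $r$. Each of them accounts for at most $1+4/(3r)\leqslant7/(3r)$ exceptional horizons in this set. Summation over $k\geqslant0$ gives at most $14(2d+1)/(3\eta)\leqslant12d/\eta$. ∎

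Thus, at resolution $\eta$, the ratio passes through at most $d$ phases in increasing order. Their possible levels can be read from $\psi_n$ and $\psi_{n+1}$.

### 4.2. Arbitrary final prices

The constant $G$ depends on the final prices. After a bounded number of years it can be replaced by $2\Lambda$, which depends neither on these prices nor on the units of measurement.

**Proposition 4.2**

Assume only a), b) and $\psi_0\geqslant0$. Put
$$n_0=\lceil2d^3\Lambda/\sigma\rceil,\qquad n_1=n_0+\lceil240\,d\ln(10d)\,(n_0+2)^4\rceil .$$
Then $\psi_{n_1+1}\leqslant2\Lambda\psi_{n_1}$. Hence the preceding results apply to $(\psi_{n_1+n})_{n\geqslant0}$, with its zero coordinates removed, and with $\theta=\sigma/(2\Lambda)$.

*Proof*

The map $S=T-\sigma I$ is a maximum over non-negative rows. It is therefore monotone, homogeneous and subadditive. Put $\varphi_k=S^k\psi_0$ and
$$c_{n,k}=\binom nk\sigma^{n-k}\varphi_k\quad(0\leqslant k\leqslant n),$$
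with $c_{n,k}=0$ for other $k$. Since $c_{n+1,k}=\sigma c_{n,k}+Sc_{n,k-1}$, induction gives
$$c_{n,k}\leqslant\psi_n\leqslant\sum_{l=0}^nc_{n,l}.\tag{12}$$

Take $n=n_0$ and fix $i$. Expand $\varphi_{n+1}(i)$ through $2d$ steps, retaining each time the largest of the $d$ terms of a maximizing row. This loses a factor of at most $d^{2d}$ and produces a walk of $2d$ arcs starting at $i$.

Remove simple cycles from the walk until a simple path remains. The number $j$ of arcs removed satisfies $d+1\leqslant j\leqslant2d$. The rows used on a simple cycle belong to distinct states, so its entries are dominated by those of one admissible matrix. The product of all the entries removed is thus at most $\Lambda^j$. The remaining path gives a lower bound for $\varphi_{n+1-j}(i)$. Therefore
$$\varphi_{n+1}(i)\leqslant d^{2d}\Lambda^j\varphi_{n+1-j}(i).$$
On the other hand,
$$\binom n{j-1}\sigma^{j-1}\geqslant\Big(\frac{n\sigma}{2d}\Big)^{j-1}\geqslant d^{2d}\Lambda^{j-1}.$$
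So $\varphi_{n+1}(i)\leqslant\Lambda c_{n,n+1-j}(i)\leqslant\Lambda\psi_n(i)$.

For $k\leqslant n$ we have $c_{n+1,k}\leqslant\sigma(n+1)c_{n,k}$. By (12),
$$\psi_{n+1}\leqslant[\sigma(n+1)^2+\Lambda]\,\psi_n\leqslant\sigma(n+2)^2\psi_n .$$

The coordinates which vanish at $n_0$ thus vanish thereafter, and we remove them. This does not increase $\Lambda$. If any coordinates remain, they satisfy c) with $G=\sigma(n_0+2)^2$. For $N=n_1-n_0$ we have $w_N\leqslant\sigma$, and (10) gives $\bar g_N\leqslant\Lambda+\sigma\leqslant2\Lambda$. ∎

### 4.3. Continuous time

Let $\mathcal Q_1,\dots,\mathcal Q_d\subset R^d$ be non-empty compact sets of rows, such that $q_j\geqslant0$ whenever $q\in\mathcal Q_i$ and $j\neq i$. Put $H(\psi)(i)=\max_{q\in\mathcal Q_i}q\psi$.

**Theorem 4.2**

Let $\psi'=H(\psi)$ with $\psi(0)\geqslant0$, let $x\geqslant0$, and suppose $v(t)=x\psi(t)$ is not identically zero. Then $v$ is positive on $(0,\infty)$, the function $v(t)/t^{81d^2}$ is log-convex there, and
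$$\frac{v'(s)}{v(s)}\geqslant\frac{v'(t)}{v(t)}-\frac{240\,d\ln(10d)}{t}\qquad(s>t>0).$$

*Proof*

Suppose first that $\psi(0)$ is strictly positive. For small $\tau>0$, the map $T=I+\tau H$ satisfies a), b), c) with $\sigma=1-O(\tau)$ and $G=1+O(\tau)$. Hence $\theta\to1$ as $\tau\to0$.

Since $H$ is Lipschitz, Euler's method converges. When $n\tau\to t$, we have $v_n\to v(t)$ and $(g_n-1)/\tau\to v'(t)/v(t)$. Theorems 3.1 and 3.2 give the two assertions in the limit.

In general, add $\eta>0$ to every coordinate of $\psi(0)$ and let $\eta\to0$. The solutions and their derivatives converge. The multiplicative form of the log-convexity inequality passes to the limit. It shows that a zero of $v$ in $(0,\infty)$ would force $v\equiv0$. So $v>0$ there, and the last inequality also passes to the limit. ∎

**Corollary**

i) Let $A$ be a $d\times d$ matrix with non-negative off-diagonal entries, and let $x,y\geqslant0$. If $v(t)=xe^{tA}y$ is not identically zero, then
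$$(\ln v)''(t)\geqslant-\frac{81d^2}{t^2}\qquad(t>0).$$

ii) The distribution $p(t)$ of a time-homogeneous Markov chain with $d$ states in continuous time satisfies
$$\sum_{j:\,p_j(t)>0}\frac{p_j'(t)^2}{p_j(t)}\leqslant\frac{81d^2}{t^2}\qquad(t>0).$$

*Proof*

For i), take each $\mathcal Q_i$ to be a single row. For ii), the identity $\sum_jp_j''=0$ shows that the left side equals $-\sum_jp_j(\ln p_j)''$, and we apply i). ∎

*REMARK*

Part i) bounds from below the number of states needed to represent a given function as a phase-type density, or as the response of a positive linear system. The sum in ii) is the Fisher information which the state carries about the elapsed time. Neither bound involves the transition rates.

## 5. ALGORITHM FOR THE MAXIMAL GROWTH FACTOR

Assume a), b), c), and fix an accuracy $\varepsilon>0$.

Step 1) Put $N=\lceil240\,d\ln(10d)/(\theta\varepsilon)\rceil$.

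Step 2) Compute $\psi_{n+1}=T\psi_n$ for $n=0,\dots,N$.

Step 3) Form the matrix $B$ from the maximizing rows of the last iteration, and compute $\bar g_N$.

By (10), both $\bar g_N$ and $\rho(B)$ are within $\varepsilon G$ of $\Lambda$.

*REMARK*

For this purpose assumption b) can be dropped. Replace each admissible $A$ by $A+GI$, which adds $G$ to every spectral radius. The new system has $\theta=1/2$ and return bound $2G$. Therefore $N=\lceil960\,d\ln(10d)/\varepsilon\rceil$ gives accuracy $\varepsilon G$, for any compact sets of non-negative rows.

## 6. CONCLUSIONS DRAWN FROM EXAMPLES

Below, $e_i$ denotes the $i$-th unit row, and in 1)–3) the coordinates are numbered from 0 to $d-1$.

1) *The order $d^2$ is necessary.* Let $d\geqslant3$. Give state $i$ the single row $(e_i+e_{i+1})/2$, with indices modulo $d$, and put $\psi_0(i)=3+\cos(2\pi i/d)$. We may take $\sigma=1/2$ and $G=2$. With $q=\cos(\pi/d)$,
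$$\psi_n(0)=3+q^n\cos(\pi n/d).$$
For $x=e_0$ and $n=2d^2$ we find $g_{n-1}=1$ and
$$g_{n-1}-g_n=\frac{q^n\sin^2(\pi/d)}{3+q^n}\geqslant4q^n\,\frac{d^2}{n^2}.$$
The factor $q^n$ tends to $e^{-\pi^2}$ as $d\to\infty$. So $\kappa$ cannot be of smaller order than $d^2$.

2) *The same holds in continuous time.* Let a chain move from $j$ to $j+1$ modulo $d$ at rate 1, with $d\geqslant3$. Put $z=e^{2\pi\sqrt{-1}/d}$ and $\zeta=z^{-1}-1$. Then
$$p_j(t)=\frac{1+\mathrm{Re}(z^je^{t\zeta})}{d}$$
is a distribution of the chain. Since $p_j\leqslant2/d$, its Fisher information is at least $|\zeta|^2e^{-t|\zeta|^2}/4$. At $t=|\zeta|^{-2}$ this is at least $d^2/(16\pi^2e\,t^2)$.

3) *The bound $w_N$ cannot be of smaller order than $d/N$.* Give state 0 the row $e_0$, and each state $i\geqslant1$ the row $e_i+e_{i-1}$. Starting from $\psi_0(i)=\binom{2d}{i}$, we get $\psi_n(i)=\binom{n+2d}{i}$, with $\sigma=1$ and $G=2$. The ratio
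$$g_{n,d-1}=1+\frac{d-1}{n+d+2}$$
decreases to 1. Now give the last state a second row $\lambda e_{d-1}$, with $1<\lambda<g_{N,d-1}$. This row is not used in computing $\psi_1,\dots,\psi_{N+1}$. Hence $\rho(B)=1$, whereas $\Lambda=\lambda$.

4) *Durability is necessary in discrete time.* If two stocks are exchanged every year and $\psi_0=(1,2)$, the ratio for either stock alternates between $2$ and $1/2$ forever.

5) *Complementary kinds of capital cannot be allowed.* Let $K^1$ double every year from $2^{-M}$, let $K^2=1$ throughout, and take the utility $\min(K^1,K^2)$. Then $V_{M+k}=k+1-2^{-M}$ for $k\geqslant0$. The ratio falls from about $2$ to about $3/2$ in a single year, at an arbitrarily large horizon.

Our numerical constants are too large to be informative for the thirty-year plans computed in [4]. We do not know the best constant in Theorem 4.2, nor whether the logarithm in $w_N$ can be removed.
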